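\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newlist{steps}{enumerate}{1}
\setlist[steps]{wide=0pt,label=\textbf{Step~\arabic*:}}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Proj}{\mathrm P}
\newcommand{\HH}{\mathsf H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of Lebesgue constant concentration\\ for randomized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

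\begin{document}
\maketitle

\begin{abstract}
The Lebesgue constant of a regression measures how strongly it can amplify the
best approximation error. Benning recently showed, with explicit constants, that
the Lebesgue function and constant of weighted least squares at random points are
close to their counterparts for the $L^2(\mu)$-projection. We give a short proof
of this theorem for real and complex model spaces on arbitrary domains.
Symmetrization, two contraction principles and the bounded difference inequality
are replaced by one induction, which rests on the identity
$\max\{a,b\}+\min\{a,b\}=a+b$. No numerical optimization is needed, and the
uniform statement comes out with smaller constants and fewer samples.

We also shorten the derivation of Benning's logarithmic bounds for Fourier and
Chebyshev regression.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Introduction}

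In a weighted sup-norm, the approximation error of least squares exceeds the best
possible error by a factor of at most one plus the Lebesgue constant. If the
evaluation points are random, so is this constant, and one would like to replace
it by the deterministic Lebesgue constant of the $L^2(\mu)$-projection. The
concentration theorem of Benning \cite[Sec.~4.2.1]{Ben} justifies this
replacement. Most of the effort in its proof goes into the supremum over a
possibly infinite domain and into the explicit constants.

\paragraph*{Our contributions.}
We reprove the concentration theorem in a slightly stronger form
(Thm.~\ref{thm:main}). The only results we quote for it are the inequalities of
Hoeffding and of Golden and Thompson. Three observations make the proof short.
\begin{itemize}[nosep]
\item Uniform control is needed in one direction only, since a single
deterministic vector bounds a supremum from below.
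\item In that direction, the exponential moment of the supremum obeys a recursion
in the sample size. A new sample contributes the larger of two numbers, its
centering contributes the smaller one, and their sum is easy to bound. The same
lines work over $\R$ and $\CC$ (Lem.~\ref{lem:mc}).
\item The Gram matrix only has to be tested with two explicit exponents
(Lem.~\ref{lem:gram}). All errors are then multiples of one parameter and can
simply be added.
\end{itemize}
Independently of this, we derive the Fourier and Chebyshev bounds of
\cite[Sec.~5.3.2]{Ben} from a single count of grid points (Thm.~\ref{thm:grid}).

\paragraph*{Related work.}
The closest work is \cite[App.~B.9]{Ben}, the only earlier proof at this strength
that we know. From it we keep the split into a Gram distortion and a Monte Carlo
error, the Cauchy--Schwarz estimate of the former, and the use of Hoeffding's
inequality at a fixed point. The other ingredients change as follows.
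\begin{center}
\small
\begin{tabular}{l p{5.9cm} p{3.9cm}}
\toprule
Task & In \cite{Ben} & Here\\
\midrule
Supremum over $x$ & symmetrization; scalar contraction over $\R$; vector
contraction \cite{Mau} over $\CC$; bounded differences \cite{McD}
& one elementary induction\\[0.5ex]
Gram matrix & matrix Chernoff bound \cite{Tro}; two lemmas on its rate function
& Golden--Thompson at two exponents\\[0.5ex]
Constants & two numerical optimizations; a fixed point equation & addition\\
\bottomrule
\end{tabular}
\end{center}
Maran and Szepesv\'ari studied the same question for real features. The arXiv
version of their paper \cite[Prop.~9]{MS} treats a whole family of ridge-type
estimators, with an unspecified constant and an extra logarithmic factor.
Concentration of the Gram matrix in least squares goes back to \cite{CDL,CM}, and
the trace argument we use for it is that of Ahlswede and Winter \cite{AW}.

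Empirical $L^1$-norms are usually handled by symmetrization followed by a
comparison theorem \cite{Tal,CP}. We do not claim the inequality of
Lemma~\ref{lem:mc} as new, since it can also be obtained along that route. Our
contribution is its direct proof. That proof borrows the idea of changing one
variable at a time from the proof of the contraction principle
\cite[Thm.~4.12]{LT}, and the potential $\cosh|y|$ from Pinelis \cite{Pin}.

\paragraph*{Reader's guide.}
Section~\ref{sec:setting} fixes the setting and rewrites both Lebesgue functions
as $L^1$-norms. Section~\ref{sec:conc} states the main theorem and the two lemmas
behind it. Section~\ref{sec:grid} concerns deterministic grids and can be read
separately. All proofs are in Appendix~\ref{sec:proofs}, where
Sections~\ref{pf:gram}--\ref{pf:main} make up the entire proof of the main
theorem.

\section{Randomized regression}\label{sec:setting}

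Let $\K\in\{\R,\CC\}$. On $\K^m$ we write $\ip ab=b^\HH a$ for the inner product
and $|a|$ for the Euclidean norm. The following definitions are those of
\cite{Ben}.

\begin{definition}[Setting]\label{def:setting}
Let $\nu$ be a probability measure on a domain $\X$, let
$w\colon\X\to(0,\infty)$ be measurable, and put $\mu(dx)=w^2(x)\nu(dx)$. The
\emph{model space} $\Phi$ is spanned by $m\ge1$ functions
$\phi_1,\dots,\phi_m\colon\X\to\K$ that are orthonormal in $L^2(\mu)$.
\emph{Randomized regression} draws $x_1,\dots,x_n$ independently from $\nu$ and
fits data $y\in\K^n$ by minimizing $\sum_i w^2(x_i)|\varphi(x_i)-y_i|^2$ over
$\varphi\in\Phi$. We write $\Proj f$ for the fit to $y_i=f(x_i)$ and $\Proj_\mu$
for the orthogonal projection of $L^2(\mu)$ onto $\Phi$.
\end{definition}

Put $\phi=(\phi_1,\dots,\phi_m)^{\mathsf T}$. By the normal equations, the value
of the fit at $x$ is $\sum_i\overline{\ell_i(x)}\,y_i$, where
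\[
\ell_i(x)=\frac{w^2(x_i)}n\,\phi(x_i)^{\mathsf T}G^{-1}\overline{\phi(x)},
\qquad
G=\frac1n\sum_{i=1}^n w^2(x_i)\,\overline{\phi(x_i)}\,\phi(x_i)^{\mathsf T}.
\]
Samples with a singular \emph{Gram matrix} $G$ will lie in our exceptional event,
so the convention used for them does not matter.

\begin{definition}[Lebesgue functions and leverage]
Let $K(x,z)=\sum_j\phi_j(x)\overline{\phi_j(z)}$ be the reproducing kernel. The
\emph{Lebesgue functions} are
\[
\lambda_w(\Proj;x)=w(x)\sum_{i=1}^n\frac{|\ell_i(x)|}{w(x_i)},
\qquad
\lambda_w(\Proj_\mu;x)=w(x)\int\frac{|K(x,z)|}{w(z)}\,\mu(dz).
\]
Their suprema over $x\in\X$ are the \emph{Lebesgue constants} $\Lambda_w(\Proj)$
and $\Lambda_w(\Proj_\mu)$. The \emph{leverage function} is
$k^\mu_\Phi(x)=\sqrt{K(x,x)}$, and we abbreviate
\[
\kappa=\|k^\mu_\Phi\|_w=\sup_{x\in\X}k^\mu_\Phi(x)\,w(x).
\]
\end{definition}

All of these objects can be expressed through the weighted features
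$\psi(x)=w(x)\overline{\phi(x)}$, whose length is $|\psi(x)|=k^\mu_\Phi(x)w(x)$.
The vectors $Y_i=\psi(x_i)$ are iid, and
\begin{equation}\label{eq:features}
|Y_i|\le\kappa,\qquad \E[Y_iY_i^\HH]=\I,\qquad G=\frac1n\sum_{i=1}^nY_iY_i^\HH .
\end{equation}
Introduce the semi-norms
\begin{equation}\label{eq:norms}
N_n(v)=\frac1n\sum_{i=1}^n|\ip v{Y_i}|,\qquad N(v)=\E|\ip v{Y_1}| .
\end{equation}
Since $w(x)\ell_i(x)/w(x_i)=\frac1n\ip{G^{-1}\psi(x)}{Y_i}$ and
$w(x)w(z)|K(x,z)|=|\ip{\psi(x)}{\psi(z)}|$, we have
\begin{equation}\label{eq:rep}
\lambda_w(\Proj;x)=N_n\bigl(G^{-1}\psi(x)\bigr),\qquad
\lambda_w(\Proj_\mu;x)=N\bigl(\psi(x)\bigr).
\end{equation}

\section{Concentration toward the \texorpdfstring{$L^2(\mu)$}{L2}-projection}
\label{sec:conc}

For $\delta\in(0,1)$ set
\[
L=\ln\frac{2(m+1)}\delta,\qquad s=\kappa\sqrt{\frac Ln},\qquad
c=\begin{cases}1&\K=\R,\\ \pi/2&\K=\CC.\end{cases}
\]

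\begin{mdframed}
\begin{theorem}[Concentration of the Lebesgue function and constant]
\label{thm:main}
In the setting of Definition~\ref{def:setting}, assume $n\ge9\kappa^2L$, that is,
$s\le\frac13$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lebesgue function.} For each fixed $x\in\X$, with probability at
least $1-\delta$,
\[
|\lambda_w(\Proj;x)-\lambda_w(\Proj_\mu;x)|\le 3s\,k^\mu_\Phi(x)\,w(x).
\]
\item \textbf{Lebesgue constant.} With probability at least $1-\delta$,
\[
-3s\kappa\le\Lambda_w(\Proj)-\Lambda_w(\Proj_\mu)\le(2+3c)\,s\kappa .
\]
\end{enumerate}
\end{theorem}
\end{mdframed}

\begin{remark}[Comparison with the original statement]
Part (i) is exactly part (i) of Benning's theorem. Part (ii) of that theorem
asserts $|\Lambda_w(\Proj)-\Lambda_w(\Proj_\mu)|\le C_\K s\kappa$ with probability
at least $1-\delta$, provided $n\ge C_\K^2\kappa^2L$, where $C_\R=3\sqrt3$ and
$C_\CC=4\sqrt3$. This follows from (ii) above, because $9<C_\K^2$ and
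\[
2+3<3\sqrt3,\qquad 2+\tfrac{3\pi}2<6.72<4\sqrt3 .
\]
\end{remark}

\begin{remark}[Large dimension]\label{rem:large}
Benning remarks that $C_\K$ may be lowered toward $\sqrt{12}$ as $m\to\infty$. If
the bounded difference inequality is admitted, our recursion yields this
refinement too. The upper bound in (ii) can then be replaced by
\[
\bigl(3s+2c\sqrt{m/n}\bigr)\kappa\le\bigl(3+2c/\sqrt L\bigr)s\kappa,
\]
whose constant tends to $3$. See Section~\ref{pf:large}.
\end{remark}

By \eqref{eq:rep}, the theorem requires two things: removing $G^{-1}$, and
replacing $N_n$ by $N$.

\subsection{The Gram distortion}

Removing $G^{-1}$ costs $2s$, simultaneously in all directions.

\begin{lemma}[Gram distortion]\label{lem:gram}
Let $s\le\frac13$. With probability at least $1-2me^{-L}$, the matrix $G$ is
invertible and
\[
|N_n(G^{-1}v)-N_n(v)|\le2s|v|\qquad\text{for all }v\in\K^m .
\]
\end{lemma}

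\subsection{The Monte Carlo error}

In a fixed direction, replacing $N_n$ by $N$ costs $s$ by Hoeffding's inequality.
The next lemma shows that the upward error in all directions is at most $3cs$. It
involves neither the dimension nor the covariance of the $Y_i$.

\begin{mdframed}
\begin{lemma}[Uniform Monte Carlo error]\label{lem:mc}
Let $Y_1,\dots,Y_n$ be any iid vectors in $\K^m$ with $|Y_i|\le\kappa$ for some
$\kappa>0$, and define $N_n$ and $N$ by \eqref{eq:norms}. Then for all $t>0$
\[
\Prob\Bigl\{\sup_{|v|\le1}\bigl(N_n(v)-N(v)\bigr)>t\Bigr\}
\le2\exp\Bigl(-\frac{nt^2}{8c^2\kappa^2}\Bigr).
\]
\end{lemma}
\end{mdframed}

The idea is that, for real $a$, the number $|a|$ equals \emph{one} of $\pm a$,
whereas $-|a|$ lies below \emph{both}. Inside a supremum, a sample therefore costs
the larger of two linear perturbations, and its centering costs at most the
smaller. Added up, they behave like one step of a symmetric random walk.

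\section{Lebesgue constants on standard grids}\label{sec:grid}

Now let $w\equiv1$ and let the points be deterministic. The Lebesgue constant
$\Lambda_\infty(\Proj)$ is then the largest sup-norm of a fit to data with
$|y_i|\le1$. For degree $M\ge0$ we consider the following designs, where
$j=0,\dots,n-1$.
\begin{center}
\small
\begin{tabular}{l l l l l}
\toprule
Polynomials of degree $\le M$ & $m$ & Nodes & Weights & $r$\\
\midrule
trigonometric, real or complex & $2M+1$ & $\alpha+2\pi j/n$ & equal & $n$\\
cosine (DCT-1, $n\ge2$) & $M+1$ & $\pi j/(n-1)$ & halved at both ends & $2n-2$\\
cosine (DCT-2) & $M+1$ & $\pi(j+\frac12)/n$ & equal & $2n$\\
\bottomrule
\end{tabular}
\end{center}
The substitution $x=\cos\theta$ turns the last two rows into algebraic regression
at the Chebyshev extrema and zeros, without changing the Lebesgue constant.

\begin{theorem}[Fourier and Chebyshev regression]\label{thm:grid}
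In each of these cases, for $n\ge m$,
\[
\Lambda_\infty(\Proj)\le\frac2\pi\ln(2M+1)+\frac{2M}r+\frac2\pi(1+\ln2).
\]
\end{theorem}

Since $\frac2\pi(1+\ln2)<1.08$, this contains the six bounds of
\cite[Sec.~5.3.2]{Ben}. We use the reflection of the nodes and the envelope of the
Dirichlet kernel found there. Integrating over level sets then avoids sorting the
nodes and analysing two kernels separately.

\appendix
\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} quotes two classical inequalities.
\begin{itemize}
\item \textbf{Golden--Thompson} \cite{Gol,Tho}. Hermitian matrices $A,B$ satisfy
$\tr e^{A+B}\le\tr(e^Ae^B)$.
\item \textbf{Hoeffding} \cite[Thm.~2]{Hoe}. If $\xi_1,\dots,\xi_n$ are
independent with values in $[0,b]$, then for $t>0$ and either sign,
$\Prob\{\pm\frac1n\sum_i(\xi_i-\E\xi_i)>t\}\le\exp(-2nt^2/b^2)$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:gram}: Gram distortion}\label{pf:gram}

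\begin{steps}
\item \textbf{The eigenvalues.}
By \eqref{eq:features}, the matrices $Z_i=Y_iY_i^\HH/\kappa^2$ have spectrum in
$[0,1]$ and mean $\I/\kappa^2$. For $\theta\in\R$, convexity gives
$e^{\theta Z_i}\preceq\I+(e^\theta-1)Z_i$. Hence, for every fixed Hermitian $A$,
\[
\E\tr e^{A+\theta Z_i}\le\tr\bigl(e^A\,\E e^{\theta Z_i}\bigr)
\le e^{(e^\theta-1)/\kappa^2}\tr e^A .
\]
Applying this $n$ times yields
$\E\tr e^{\theta nG/\kappa^2}\le m\,e^{n(e^\theta-1)/\kappa^2}$. By Markov's
inequality, the trace is at most $e^{L+n(e^\theta-1)/\kappa^2}$ outside an event
of probability at most $me^{-L}$. As $\kappa^2L/n=s^2$, every eigenvalue $g$ of
$G$ then satisfies
\[
\theta(g-1)\le(e^\theta-1-\theta)+s^2 .
\]
Take $\theta=s$ and $\theta=-\sqrt2\,s$. In both cases the bracket is at most
$s^2$, since it is bounded by $\theta^2$ on $[0,1]$ and by $\theta^2/2$ on
$(-\infty,0]$. So with probability at least $1-2me^{-L}$ all eigenvalues obey
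\[
-\sqrt2\,s\le g-1\le2s .
\]
In particular $g\ge1-\frac{\sqrt2}3>\frac12$, and $(g-1)^2/g\le4s^2$ holds both
for $g\le1$ and for $g\ge1$.

\item \textbf{The distortion.}
On this event put $u=(G^{-1}-\I)v$. The triangle and Cauchy--Schwarz inequalities
give
\[
|N_n(G^{-1}v)-N_n(v)|^2\le N_n(u)^2\le u^\HH Gu
=v^\HH(G-\I)^2G^{-1}v\le4s^2|v|^2. \tag*{$\square$}
\]
\end{steps}

\subsection{Proof of Lemma \ref{lem:mc}: Uniform Monte Carlo error}\label{pf:mc}

Write $v\cdot y=\operatorname{Re}\ip vy$. For $0\le k\le n$ and $y\in\K^m$ define
\[
S_k(v)=\sum_{i=1}^k\bigl(|\ip v{Y_i}|-N(v)\bigr),\qquad
h_k(y)=\sup_{|v|\le1}e^{S_k(v)+v\cdot y},\qquad F_k(y)=\E h_k(y).
\]
The suprema are measurable by continuity in $v$. We show by induction on $k$ that
\begin{equation}\label{eq:claim}
F_k(y)\le2\cosh(|y|)\cosh(2c\kappa)^k\qquad\text{for all }y\in\K^m.
\end{equation}
This holds for $k=0$, where $F_0(y)=e^{|y|}$. Let $k\ge1$.

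\begin{steps}
\item \textbf{Maximum plus minimum.}
Let $\zeta$ be uniform on $\{z\in\K:|z|=1\}$ and independent of the sample, and put
$U=2c\,\zeta Y_k$. Hold $Y_1,\dots,Y_{k-1}$ fixed, so that expectations refer to
$(Y_k,\zeta)$ only. For $z\in\K$ we have $c\,\E|\operatorname{Re}(\bar\zeta z)|=|z|$.
This is trivial over $\R$, and over $\CC$ it says that $|\cos|$ has mean $2/\pi$.
Therefore
\begin{equation}\label{eq:phase}
\E\bigl[\,|v\cdot U|\bigm|Y_k\bigr]=2|\ip v{Y_k}|,\qquad \E|v\cdot U|=2N(v).
\end{equation}
From $e^{a-b}\le\frac12e^{2a}+\frac12e^{-2b}$ and Jensen's inequality we get
\begin{equation}\label{eq:jensen}
e^{|\ip v{Y_k}|-N(v)}
\le\tfrac12\E\bigl[e^{|v\cdot U|}\bigm|Y_k\bigr]+\tfrac12\E e^{-|v\cdot U|}.
\end{equation}
Now $|v\cdot U|$ equals one of the numbers $\pm v\cdot U$, and $-|v\cdot U|$ is at
most each of them. For $|v|\le1$ this gives
\begin{equation}\label{eq:maxmin}
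\begin{aligned}
e^{S_{k-1}(v)+v\cdot y}\,e^{|v\cdot U|}&\le\max_\pm h_{k-1}(y\pm U),\\
e^{S_{k-1}(v)+v\cdot y}\,e^{-|v\cdot U|}&\le\min_\pm h_{k-1}(y\pm U).
\end{aligned}
\end{equation}
Multiply \eqref{eq:jensen} by $e^{S_{k-1}(v)+v\cdot y}$ and insert
\eqref{eq:maxmin}. The resulting bound does not depend on $v$, so
\[
h_k(y)\le\tfrac12\E\Bigl[\max_\pm h_{k-1}(y\pm U)\Bigm|Y_k\Bigr]
+\tfrac12\E\Bigl[\min_\pm h_{k-1}(y\pm U)\Bigr].
\]
After integration over $Y_k$, the maximum and the minimum stand under the same
expectation and add up to $h_{k-1}(y+U)+h_{k-1}(y-U)$. Integrating also over
$Y_1,\dots,Y_{k-1}$, which are independent of $U$, we obtain
\begin{equation}\label{eq:recursion}
F_k(y)\le\tfrac12\,\E\bigl[F_{k-1}(y+U)+F_{k-1}(y-U)\bigr].
\end{equation}

\item \textbf{Closing the induction.}
The two numbers $|y\pm U|^2$ lie between the two numbers $(|y|\pm|U|)^2$ and have
the same mean. The function $a\mapsto\cosh\sqrt a=\sum_j a^j/(2j)!$ is convex on
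$[0,\infty)$. Thus
\[
\tfrac12\sum_\pm\cosh|y\pm U|\le\tfrac12\sum_\pm\cosh\bigl(|y|\pm|U|\bigr)
=\cosh|y|\,\cosh|U| .
\]
Since $|U|\le2c\kappa$, the recursion \eqref{eq:recursion} carries
\eqref{eq:claim} from $k-1$ to $k$.

\item \textbf{The tail bound.}
Apply \eqref{eq:claim} with $k=n$ and $y=0$ to the vectors $\theta Y_i$, where
$\theta>0$. Markov's inequality and $\cosh a\le e^{a^2/2}$ give
\[
\Prob\Bigl\{\sup_{|v|\le1}S_n(v)>nt\Bigr\}
\le2\exp\bigl(-n\theta t+2n\theta^2c^2\kappa^2\bigr).
\]
As $S_n=n(N_n-N)$, the choice $\theta=t/(4c^2\kappa^2)$ proves the lemma. \qed
\end{steps}

\subsection{Proof of Theorem \ref{thm:main}: Concentration}\label{pf:main}

Recall that $\delta=(2m+2)e^{-L}$. Lemma~\ref{lem:gram} fails with probability at
most $2me^{-L}$, which leaves $2e^{-L}$ for the Monte Carlo error. For a fixed
$v$, the variables $|\ip v{Y_i}|$ lie in $[0,\kappa|v|]$. Hoeffding's inequality
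therefore gives, for either sign,
\begin{equation}\label{eq:hoeffding}
\Prob\bigl\{\pm(N_n(v)-N(v))>s|v|\bigr\}\le e^{-2L}.
\end{equation}

\begin{steps}
\item \textbf{Lebesgue function.}
Use \eqref{eq:hoeffding} with both signs at $v=\psi(x)$. Together with
Lemma~\ref{lem:gram}, this gives $|N_n(G^{-1}v)-N(v)|\le(2s+s)|v|$ with
probability at least $1-\delta$. By \eqref{eq:rep} this is (i).

\item \textbf{Lebesgue constant.}
Let $V$ be the closure of $\psi(\X)$, a compact subset of the ball of radius
$\kappa$, and let $v_*$ maximize $N$ on $V$. The vector $v_*$ is deterministic. By
\eqref{eq:rep} and continuity,
\[
\Lambda_w(\Proj_\mu)=N(v_*),\qquad\Lambda_w(\Proj)=\max_{v\in V}N_n(G^{-1}v).
\]
By Lemma~\ref{lem:mc} with $t=3cs$, homogeneity and \eqref{eq:hoeffding}, the
inequalities
\[
N_n(v)\le N(v)+3cs\kappa\quad\text{for all }v\in V,\qquad
N_n(v_*)\ge N(v_*)-s\kappa
\]
hold outside an event of probability at most
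\[
2e^{-9L/8}+e^{-2L}\le\bigl(2^{3/4}+\tfrac14\bigr)e^{-L}<2e^{-L},
\]
where we used $e^{-L}\le\frac14$. By Lemma~\ref{lem:gram}, passing from $N_n(v)$
to $N_n(G^{-1}v)$ changes each left-hand side by at most $2s\kappa$. Hence, with
probability at least $1-\delta$,
\[
N(v_*)-3s\kappa\le\Lambda_w(\Proj)\le N(v_*)+(2+3c)s\kappa. \tag*{$\square$}
\]
\end{steps}

\subsection{Proof of Remark \ref{rem:large}: Large dimension}\label{pf:large}

Repeat Step~1 of Section~\ref{pf:mc} without exponentials, that is, with
$h_k(y)=\sup_{|v|\le1}(S_k(v)+v\cdot y)$ and $F_k=\E h_k$. By \eqref{eq:phase},
the increment $|\ip v{Y_k}|-N(v)$ equals
$\frac12\E[\,|v\cdot U|\mid Y_k]-\frac12\E|v\cdot U|$, and this identity takes the
place of \eqref{eq:jensen}. Combined with the logarithm of \eqref{eq:maxmin}, it
gives \eqref{eq:recursion} again. Now $F_0(y)=|y|$, so concavity of the square
root yields $F_k(y)\le(|y|^2+k\,\E|U|^2)^{1/2}$ by induction. Since
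$\E|Y_1|^2=m$, the variable $W=\sup_{|v|\le1}(N_n(v)-N(v))$ satisfies
$\E W\le2c\sqrt{m/n}$.

The bounded difference inequality \cite{McD} states that a function of $n$
independent variables, which changes by at most $b$ when one of them is altered,
exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(nb^2))$.
For $W$ we may take $b=\kappa/n$, so $\Prob\{W>s+2c\sqrt{m/n}\}\le e^{-2L}$. Use
this in place of Lemma~\ref{lem:mc} in Section~\ref{pf:main}. Finally,
$m\le\kappa^2$ gives $\sqrt{m/n}\le s/\sqrt L$. \qed

\subsection{Proof of Theorem \ref{thm:grid}: Fourier and Chebyshev regression}

\begin{steps}
\item \textbf{One formula for all designs.}
Put $q=2M+1$. In the cosine cases, reflect the nodes and the data about $0$. In
every case the least squares objective is then proportional to an unweighted sum
over a set $T$ of $r$ equispaced points on the circle.

If $r\ge q$, the functions $e^{ik\theta}$ with $|k|\le M$ are orthonormal for the
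uniform distribution on $T$. The best complex trigonometric fit is therefore
\begin{equation}\label{eq:fit}
x\mapsto\frac1r\sum_{\theta\in T}D(x-\theta)\,y(\theta),\qquad
D(t)=\sum_{|k|\le M}e^{ikt}=\frac{\sin(qt/2)}{\sin(t/2)}.
\end{equation}
It is real for real data and even for reflected data, so it is also the best fit
in the smaller model spaces.

The only remaining case is DCT-1 with $n=m$, where $r=2M$. There we replace $D(t)$
by $D(t)-\cos(Mt)=\sin(Mt)\cot(t/2)$. This kernel equals $r$ at $0$ and vanishes
on the rest of $T$. So \eqref{eq:fit} is a cosine polynomial of degree at most $M$
that interpolates the data, and it is again the fit. Both kernels satisfy
$|D(t)|\le\min\{q,1/|\sin(t/2)|\}$.

\item \textbf{Counting points in level sets.}
Fix $x$, and let $p(\tau)\le1$ be the fraction of $\theta\in T$ with
$|D(x-\theta)|>\tau$. For $\tau>1$ these points lie in an arc of length
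$4\arcsin(1/\tau)$, so $p(\tau)\le\frac1r+\frac2\pi\arcsin(1/\tau)$. For data
bounded by one, the modulus of \eqref{eq:fit} is thus at most
\[
\int_0^qp(\tau)\,d\tau\le1+\frac{q-1}r+\frac2\pi\ln q
+\frac2\pi\int_1^\infty\Bigl(\arcsin\frac1\tau-\frac1\tau\Bigr)d\tau ,
\]
because the last integrand is non-negative. It has the antiderivative
$\tau\arcsin(1/\tau)+\ln\bigl(1+\sqrt{1-\tau^{-2}}\bigr)$, so the integral equals
$1+\ln2-\frac\pi2$. This gives the stated bound. \qed
\end{steps}

\end{document}
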